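# Sharp Limits of Sampling Strategies for HodgeRank with Repeated Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of HodgeRank is governed by the Fiedler value of the comparison multigraph, which is at most $2m/(n-1)$ for $m$ comparisons of $n$ items. Osting, Xiong, Xu and Yao estimate that, in dense experiments, random sampling falls short of this bound by order $\sqrt{n\log n}$. We determine how far this loss can be reduced. We prove that a Fiedler value of at least $k$, for an integer $k$, requires $\frac12\big(k(n-1)+n-\gcd(k,n)\big)$ comparisons. For $k\ge n^2/2$, exactly one design attains this number. If the number of comparisons per pair tends to infinity with $n$, however slowly, the largest Fiedler value is exactly $\lfloor 2m/(n-1)\rfloor-1$ for almost every $m$. Sequential schemes, including greedy and two-stage sampling, cannot match this. Each has an average loss of order at least $\log n$, and an explicit two-stage scheme attains that order.

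## 1. Introduction

Crowdsourced ranking studies often compare each pair of items several times. The video quality data analyzed in [1], for example, consist of 32 complete rounds on sets of 16 items. When the budget is not a whole number of rounds, the experimenter must decide how to distribute it.

HodgeRank [2] recovers scores from the comparisons by solving a linear system in the Laplacian $L$ of the comparison multigraph. Its sensitivity to noise is the reciprocal of the Fiedler value $\lambda_2$, the second smallest eigenvalue of $L$. Let $p=m/\binom n2$ be the number of comparisons per pair. Taking the trace of $L$ gives $\lambda_2\le 2m/(n-1)=np$. We call $np-\lambda_2$ the *loss*.

Osting, Xiong, Xu and Yao [1] compare random sampling with replacement, random sampling without replacement, and greedy sampling. Their heuristic estimates of the loss of the two random schemes are, to leading order,
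$$\sqrt{2np\log n}\qquad\text{and}\qquad\sqrt{2np(1-p)\log n},$$
the second for $p\le1$. They find that sampling without replacement is the better random scheme on dense graphs, and for small $n$ they recommend preceding it with a greedy stage.

Two questions remain: (i) what is the smallest loss that any choice of comparisons can achieve? and (ii) what is the smallest loss for a scheme which, like those in [1], adds comparisons one at a time without knowing the final budget? We show the following.

i) Every design obeys an arithmetic lower bound on its number of comparisons. With enough rounds, the bound is attained by a unique design built from Euclid's algorithm (Theorem 1).

ii) The smallest loss is below 16 whenever $p\ge8$. When $n,p\to\infty$, it equals 1 plus the fractional part of $np$ for almost every budget (Theorem 2).

iii) For sequential schemes the smallest loss has order $\log n$, after an initial stage of $O(\log n)$ rounds (Theorem 3).

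In contrast, known results imply that every design without replacement loses at least $n^{1/4-o(1)}$ at almost every density (Proposition 1). The advantage of sampling without replacement is therefore reversed when the comparisons are chosen optimally.

**Outline.** Section 2 reviews related work. Section 3 states the results and describes the optimal designs. Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Related Work

### 2.1. Active sampling

Osting, Brune and Osher [3] formulate data collection for ranking as the maximization of $\lambda_2$ over integer edge weights. They apply the greedy heuristic of Ghosh and Boyd [4], as do [1, 5]. For simple graphs, exact maximizers are known in special cases [6, 7]. Kolokolnikov's conjecture for $m=2(n-2)$ was settled only recently [8].

### 2.2. Optimal block designs

In statistical terms, we seek E-optimal designs with blocks of size two; see the survey [9]. The classical optimal families include a complete multipartite graph with equal parts added to complete rounds [10, 11], and complete rounds with a few comparisons added or removed [12]. Their optimality is proved with bounds such as Fiedler's inequality $\lambda_2\le\frac n{n-1}d_{\min}$ [13] and its refinements [11, 14]. John and Mitchell [15] proposed that optimal designs be sought among those with equal degrees and multiplicities differing by at most one. This is known to fail in general [9].

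We know of no earlier determination of the least budget for all large integer Fiedler values, or of the optimum for almost all budgets. The closest analogue of our lower bound that we know is the trace inequality of McKee and Yatsyna for positive definite integer matrices [16].

### 2.3. Eigenvalues of dense graphs

A regular simple graph of fixed density in $(0,1/2)$ has second adjacency eigenvalue $\Omega(n^{1/3})$; see Räty, Sudakov and Tomon [17] and the work of Balla and Ihringer cited there. Jin, Milojević, Tomon and Zhang [18] prove the bound $n^{1/4-o(1)}$ at all fixed densities in $(0,1)$ other than $1-1/r$. Proposition 1 is a consequence of their work. Theorem 2 shows that the corresponding loss becomes bounded when multiplicities may vary by more than one.

Theorem 3 parallels a phenomenon in discrepancy theory. A finite set in $[0,1]$ can have bounded discrepancy, while the initial segments of a sequence must reach logarithmic discrepancy [19].

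## 3. Analysis of sampling methods

A *design* is a loopless multigraph $G$ on $n\ge2$ vertices, with one edge for each comparison. Its loss is $\Delta(G)=np-\lambda_2(G)$. A *complete round* is a copy of $K_n$, and adding one does not change the loss. Let $\Lambda(n,m)$ be the largest Fiedler value of a design with $m$ edges. It is nondecreasing in $m$.

We write $J$ for the all-ones matrix, $P=I-J/n$, $\{x\}$ for the fractional part of $x$, and $x_+=\max(x,0)$.

### 3.1. Fiedler value and a trace problem

For an integer $k$, an *$(n,k)$-matrix* is a positive semidefinite $n\times n$ matrix with zero row sums and all entries in $k/n+\mathbb Z$.

**Lemma 1.** *The formula $M=L-kP$ is a bijection between designs with $\lambda_2\ge k$ and $(n,k)$-matrices whose off-diagonal entries are at most $k/n$. Under this bijection,*
$$\operatorname{tr}M=2m-k(n-1)=(np-k)(n-1),\tag{1}$$
*and $\lambda_2>k$ if and only if $M$ has rank $n-1$.*

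Indeed, $M$ annihilates $\mathbf 1$ and equals $L-kI$ on $\mathbf 1^\perp$, and the multiplicity of the pair $\{i,l\}$ is $k/n-M_{il}$.

An $(n,k)$-matrix is the Gram matrix of $n$ vectors with sum zero. The next lemma bounds their mean squared length.

**Lemma 2.** *Let $V$ be a random vector in a real Hilbert space, with countably many values, finite second moment and mean zero. Suppose that the inner product of any two values, equal or distinct, lies in $\theta+\mathbb Z$. If $\theta$ is rational with denominator $q$ in lowest terms, then $\mathbb E\|V\|^2\ge1-1/q$. If $\theta$ is irrational, then $\mathbb E\|V\|^2\ge1$.*

### 3.2. The least budget for a given Fiedler value

Put $n_0=n$ and $n_1=k\bmod n$. As long as $n_j>0$, define
$$a_j=\lceil n_{j-1}/n_j\rceil,\qquad n_{j+1}=a_jn_j-n_{j-1}.$$
This is Euclid's algorithm with quotients rounded up, as in Hirzebruch–Jung continued fractions. It ends with $n_s=\gcd(k,n)$ and $n_{s+1}=0$.

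Divide the items into groups $C_0,\dots,C_s$ with $|C_j|=n_j-n_{j+1}$, and set
$$r_j=\lfloor k/n\rfloor-\sum_{t=1}^j(a_t-2).$$
The *Euclid design* $G_E(n,k)$ compares each pair within $C_j$ exactly $r_j$ times. It compares each item of $C_j$ with each item of a later group $r_j+1$ times. We call it *feasible* if no pair receives a negative multiplicity.

**Theorem 1.** *Let $k\ge0$ be an integer. Every design on $n$ items with $\lambda_2\ge k$ has*
$$m\ \ge\ m_*(n,k):=\frac{k(n-1)+n-\gcd(k,n)}2 .$$
*Equality is attained if and only if $G_E(n,k)$ is feasible. In that case $G_E(n,k)$ is the only design attaining it, up to relabeling. It is feasible whenever $k\ge n^2/2$.*

A feasible Euclid design is therefore the unique maximizer of $\lambda_2$ for its budget. Its nontrivial Laplacian eigenvalues are $k+|C_j|$ for $0\le j<s$, together with $k$ repeated $n-1-s$ times. Theorem 1 also shows that, for $p\ge n/2+1$, the integer part of $\Lambda(n,m)$ is the largest $k$ with $m_*(n,k)\le m$.

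**Remark.** The minimal degree, on which the analysis in [1] rests, gives only $2m\ge k(n-1)+n_1$. This agrees with Theorem 1 only when $n-n_1$ divides $n$, which is the classical case of [10, 11].

**Remark.** The condition $k\ge n^2/2$ is asymptotically sharp. If $n\ge4$ is even and $k\equiv2\pmod n$, then $|C_1|=2$ and $r_1=\lfloor k/n\rfloor-n/2+2$.

### 3.3. Asymptotic analysis of the optimal Fiedler value

For most budgets, far fewer rounds suffice, and $\Lambda$ itself can be determined.

**Theorem 2.**

*(a) If $p\ge8$, then $\Lambda(n,m)>np-16$.*

*(b) Fix $\varepsilon>0$. Consider a sequence of pairs $(n,m)$ such that $n\to\infty$, $p\to\infty$, $\{p\}$ tends to an irrational number, and $\varepsilon\le\{np\}\le1-\varepsilon$. Then, for all large $n$,*
$$\Lambda(n,m)=\Big\lfloor\frac{2m}{n-1}\Big\rfloor-1.\tag{2}$$

*(c) Let $R_n$ be nonnegative integers. Equation (2) holds for all but $o(n^2)$ of the $\binom n2$ budgets with $\lfloor p\rfloor=R_n$ if and only if $R_n\to\infty$.*

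Thus, at almost every large budget, one more comparison does not change the optimum at all.

### 3.4. Sequential sampling schemes

A *sequential scheme* is a chain of designs $G_0\subset G_1\subset\cdots$ on $n$ items in which $G_m$ has $m$ edges. Every run of the random, greedy and two-stage methods of [1] is such a chain.

**Theorem 3.**

*(a) For all sufficiently large $n$, every sequential scheme and every set $\mathcal I$ of $\binom n2$ consecutive budgets satisfy*
$$\frac1{|\mathcal I|}\sum_{m\in\mathcal I}\Delta(G_m)\ \ge\ 2^{-12}\log n .$$

*(b) For every $n\ge2$ there is an explicit sequential scheme with $\Delta(G_m)\le24\lceil\log_2n\rceil+3$ whenever $p\ge8\lceil\log_2n\rceil$.*

The scheme in (b) has two stages. The first adds complete multipartite graphs at all dyadic scales. The second repeatedly runs through all pairs in round-robin order.

### 3.5. Sampling without replacement

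A design is *without replacement* if it consists of complete rounds and one simple graph.

**Proposition 1.** *Let $n\to\infty$ and $\{p\}\to\theta\in(0,1)$, where $1/(1-\theta)$ is not an integer. Then every design without replacement has loss at least $n^{1/4-o(1)}$.*

## 4. Examples

### 4.1. Sixteen items

Take $n=16$, as in the experiments of [1], and write $k=16R+n_1$. The definition in Section 3.2 gives the following designs.

| $n_1$ | Group sizes | $m_*(16,k)-120R$ | Least feasible $R$ |
|---|---|---|---|
| 1 | 15, 1 | 15 | 0 |
| 2 | 14, 2 | 22 | 6 |
| 3 | 13, 1, 1, 1 | 30 | 3 |
| 4 | 12, 4 | 36 | 2 |
| 5 | 11, 1, 1, 1, 1, 1 | 45 | 1 |
| 6 | 10, 4, 2 | 52 | 2 |
| 7 | 9, 2, 2, 2, 1 | 60 | 1 |
| 8 | 8, 8 | 64 | 0 |
| 9 | 7, 7, 1, 1 | 75 | 2 |
| 10 | 6, 6, 2, 2 | 82 | 1 |

The other residues are feasible for all $R\ge0$. For sixteen items, Theorem 1 is therefore exact from six rounds on.

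For example, $G_E(16,38)$ has groups of sizes 10, 4 and 2, with internal multiplicities 2, 1 and 0. Pairs joining the first group to another group are compared three times, and pairs joining the other two groups are compared twice. There are 292 comparisons. The nontrivial eigenvalues are 48, 42, and 38 repeated thirteen times. Every other design with 292 comparisons, including every design without replacement, has $\lambda_2<38$.

### 4.2. An exceptional budget

Let $n=5$ and $m=10R+5$. A 5-cycle added to $R$ complete rounds has $\lambda_2=5R+(5-\sqrt5)/2>5R+1$. On the other hand, $m_*(5,5R+2)=10R+6$. Hence $5R+1<\Lambda(5,m)<5R+2$, and the optimum is not always an integer.

### 4.3. Discussion

These results concern the additive term that separates the schemes of [1] on dense graphs. They are consistent with the conclusion of [1] that the relative differences vanish as $n$ grows. They concern the Fiedler value only, and we make no claim about other criteria such as average variance.

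## 5. Conclusion

The best attainable loss depends on the freedom given to the experimenter. It is typically polynomial in $n$ without replacement. Given enough rounds, it is logarithmic for sequential schemes and bounded when the budget is known in advance. In the last case we found the optimum exactly for almost every budget.

We have not determined the fractional part of $\Lambda$ at the exceptional budgets, and our proof gives no rate for their proportion. The constants in Theorems 2(a) and 3 have not been optimized. We also do not know whether greedy sampling comes close to the logarithmic loss.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

We first establish an elementary inequality. For $0<\theta<1$ and integers $b,c$, put
$$F(b,c)=\theta b(b-1)+\theta^{-1}c(c-1)-2c(b-1)+2(b-1)_+-2(c-1)_+ .$$

**Claim.** *We have $F(b,c)\ge0$. If $b\in\{0,1\}$, equality holds only for $0\le c\le b$.*

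Write $x=b(b-1)\ge0$ and $y=c(c-1)\ge0$.

*Case 1: $b,c\ge1$.* Here $F=\theta x+y/\theta-2b(c-1)$. If $c\le b$, then $c(b-1)\ge b(c-1)$, so
$$\theta x+y/\theta\ge2\sqrt{xy}\ge2b(c-1).$$
If $c>b$, then $y\ge x$, so $\theta x+y/\theta\ge x+y$. This gives $F\ge(c-b)(c-b-1)\ge0$.

*Case 2: $b,c\le0$.* Here $F(b,c)=\theta x+y/\theta-2c(b-1)=F(1-b,1-c)$, and Case 1 applies.

*Case 3: $c\le0<b$.* Every term of $F$ is nonnegative.

*Case 4: $b\le0<c$.* Here $F=\theta x+y/\theta-2bc+2>0$.

For the statement on equality, Case 4 covers $b=0$, $c\ge1$. For $c\ge2$ we have $F(1,c)=(c-1)(c/\theta-2)>0$. For $c<0$ we have $F(1,c)=y/\theta>0$ and $F(0,c)=|c|\big((|c|+1)/\theta-2\big)>0$. This proves the claim.

**The descent step.** Work on a countable probability space whose points all have positive mass. A *state* $(V,b,\theta)$ consists of a mean-zero random vector $V$ and a random integer $b$, both with finite second moment, and a number $\theta\in[0,1)$, such that
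$$\langle V(\omega),V(\omega')\rangle\in\theta\,b(\omega)b(\omega')+\mathbb Z\qquad\text{for all }\omega,\omega'.$$
Its *potential* is
$$\Phi=\mathbb E\big[\|V\|^2+2(b-1)_+-b\big]\ \ge\ -\mathbb Eb.\tag{3}$$

Suppose that $\Phi<0$ and $\theta\ne0$. At some point the bracket in (3) is negative. This forces $b=1$ and $\|V\|^2<1$ at that point, so the value $z$ of $V$ there satisfies $\|z\|^2=\theta$. Define
$$c=\theta b-\langle V,z\rangle,\qquad V'=V-\frac{\theta b-c}{\theta}\,z,\qquad\theta'=\{-1/\theta\}.$$
Then $c$ is an integer, $\mathbb Ec=\theta\,\mathbb Eb$, and $V'$ is the projection of $V$ onto $z^\perp$. Using tildes for values at a second point, we have
$$\langle V',\tilde V'\rangle=\langle V,\tilde V\rangle-\frac{(\theta b-c)(\theta\tilde b-\tilde c)}\theta\ \in\ -\frac{c\tilde c}\theta+\mathbb Z.\tag{4}$$
Thus $(V',c,\theta')$ is a state. Its potential $\Phi'$ satisfies
$$\Phi-\Phi'=\mathbb E\Big[\frac{(\theta b-c)^2}\theta-b+c+2(b-1)_+-2(c-1)_+\Big].$$
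Adding the mean-zero variable $(\theta^{-1}-1)(\theta b-c)$ to this bracket turns it into $F(b,c)$. Hence
$$\Phi-\Phi'=\mathbb EF(b,c)\ge0.\tag{5}$$

**Iteration.** Start from $V_0=V$, $b_0=1$ and $\theta_0=\{\theta\}$, so that $\Phi_0=\mathbb E\|V\|^2-1$. If $\Phi_0\ge0$, we are done. Otherwise the potential stays negative by (5), and the step can be repeated as long as $\theta_j\ne0$. With $\beta_j=\mathbb Eb_j=\theta_0\cdots\theta_{j-1}$, we obtain
$$\Phi_0\ge\Phi_j\ge-\beta_j.\tag{6}$$

If $\theta$ is rational, the denominator of $\theta_{j+1}$ is the numerator of $\theta_j$. The process therefore reaches $\theta_s=0$, and the product telescopes to $\beta_s=1/q$.

If $\theta$ is irrational, the process never stops. The $\beta_j$ are positive and strictly decreasing, and
$$\beta_{j+2}=\lceil1/\theta_j\rceil\beta_{j+1}-\beta_j.$$
If their limit were positive, then $\theta_j\to1$, and $\lceil1/\theta_j\rceil=2$ for all large $j$. The $\beta_j$ would eventually form an infinite, strictly decreasing arithmetic progression of positive numbers, which is impossible. So $\beta_j\to0$.

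In both cases (6) proves the lemma. ∎

### A.2. Proof of Theorem 1

**Lower bound.** Let $g=\gcd(k,n)$. Write $M=L-kP$ as the Gram matrix of $v_1,\dots,v_n$, and let $V=v_i$ for a uniformly random index $i$. The denominator of $k/n$ is $n/g$, so Lemma 2 gives $\operatorname{tr}M\ge n-g$. By (1), this is the inequality $m\ge m_*(n,k)$.

**Construction.** For $0\le j\le s$, let $\chi_j\in\mathbb R^n$ be the indicator of $\{1,\dots,n_j\}$, and let $\theta_j=n_{j+1}/n_j$. Then $\theta_0=\{k/n\}$ and $\theta_j=\{-1/\theta_{j-1}\}=a_j-1/\theta_{j-1}$. For $j<s$ put
$$\xi_j=\theta_j^{-1/2}(\theta_j\chi_j-\chi_{j+1}).$$
These vectors are orthogonal to $\mathbf 1$ and to each other, and $\|\xi_j\|^2=n_j-n_{j+1}$. For $0\le\ell\le s$, expanding gives
$$\sum_{j<\ell}\xi_j\xi_j^T=\theta_0J-\theta_\ell\chi_\ell\chi_\ell^T+\sum_{t=1}^{\ell}\big(a_t\chi_t\chi_t^T-\chi_{t-1}\chi_t^T-\chi_t\chi_{t-1}^T\big).\tag{7}$$
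Since $\theta_s=0$, the matrix $M_E=\sum_{j<s}\xi_j\xi_j^T$ is an $(n,k)$-matrix. Its trace is $n-g$.

Take $C_j=\{n_{j+1}+1,\dots,n_j\}$. For $i\in C_j$ and $l\in C_{j'}$ with $j\le j'$, equation (7) gives
$$k/n-(M_E)_{il}=r_j+\mathbf 1_{\{j<j'\}}.$$
So $M_E$ corresponds to $G_E(n,k)$ under Lemma 1 whenever that design is feasible. The orthogonality of the $\xi_j$ gives the spectrum stated in Section 3.2.

An off-diagonal entry of a positive semidefinite matrix is at most half its trace. The off-diagonal entries of $M_E$ are therefore below $n/2$, which proves feasibility for $k\ge n^2/2$.

**Uniqueness.** Suppose that $\operatorname{tr}M=n-g$. Then $\Phi_0=-g/n=-\beta_s$, so equality holds throughout (6) with $j=s$. By (3) and (5), $V_s=0$, and $F(b_j,b_{j+1})=0$ at every index in every step.

By the Claim and induction, $b_0,\dots,b_s$ are indicators of nested sets. Their sizes are $n\beta_j=n_j$, so after relabeling $b_j=\chi_j$. By (4), step $j$ subtracts $\xi_j\xi_j^T$ from the Gram matrix. Since $V_s=0$, we conclude that $M=M_E$. ∎

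### A.3. Proof of Theorem 2

We need two further lemmas. The first strengthens the trace bound under additional hypotheses.

**Lemma 3.** *Along a sequence $n\to\infty$, let $M_n$ be $(n,k_n)$-matrices with $\operatorname{tr}M_n\le2n$ and $\{k_n/n\}\to\theta\in(0,1)$.*

*(a) If $\theta$ is irrational and each $M_n$ has rank $n-1$, then $\operatorname{tr}M_n/n\to2$.*

*(b) If the off-diagonal entries are at most a fixed integer $R\ge1$, and $\theta<1/(R+2)$, then $\liminf\operatorname{tr}M_n/n\ge1+\theta$.*

*Proof.* Pass to a subsequence on which $\operatorname{tr}M_n/n$ tends to its lower limit $\tau$.

**A limiting random vector.** Write $M_n$ as the Gram matrix of $v_1,\dots,v_n\in\ell^2$, and let $V_n=v_i$ for a uniformly random index $i$. Choose the coordinates so that $\mathbb EV_nV_n^T$ is diagonal, with entries $c_1\ge c_2\ge\cdots$. Their sum is at most 2.

Let $\Pi_r$ be the projection onto the first $r$ coordinates, and let primes denote independent copies. Then
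$$\mathbb E\big(\langle V_n,V_n'\rangle-\langle\Pi_rV_n,\Pi_rV_n'\rangle\big)^2=\sum_{j>r}c_j^2\le4/r.\tag{8}$$

The coordinates have bounded second moments. Along a further subsequence, $V_n$ therefore converges in law in the product space $\mathbb R^{\mathbb N}$ to some $V$. Fatou's lemma gives $\mathbb E\|V\|^2\le\tau$, so $V\in\ell^2$ almost surely. Each coordinate is uniformly integrable, so $\mathbb EV=0$.

Let $\Sigma=\theta+\mathbb Z$ in case (a), and $\Sigma=(\theta+\mathbb Z)\cap(-\infty,R]$ in case (b). Put $f(t)=\min(1,\operatorname{dist}(t,\Sigma))$. The hypotheses give $\mathbb Ef(\langle V_n,V_n'\rangle)\to0$, because the two random indices coincide with probability $1/n$. Since $f$ is bounded and 1-Lipschitz, (8) yields
$$\mathbb Ef(\langle\Pi_rV,\Pi_rV'\rangle)\le2/\sqrt r.$$
Letting $r\to\infty$ shows that $\langle V,V'\rangle\in\Sigma$ almost surely.

Let $X$ be the support in $\ell^2$ of the law of $V$. By continuity, $\langle x,y\rangle\in\Sigma$ for all $x,y\in X$, including $x=y$. Squared distances in $X$ are thus integers, so $X$ is countable. Write $\mu_x=\mathbb P(V=x)$.

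**Part (a).** Fix a finite set $X_0\subset X$. Choose $\delta\in(0,1/4)$ and then $r$ so that $2\delta\|x\|\le1/32$ and $\|x-\Pi_rx\|<\delta$ for all $x\in X_0$. The sets
$$I_x=\{i:\|\Pi_rv_i-x\|<\delta\},\qquad x\in X_0,$$
are disjoint. Convergence in law gives $\liminf|I_x|/n\ge\mu_x$.

Because $M_n$ has rank $n-1$, each $\|v_i-v_l\|^2$ with $i\ne l$ is a positive integer. So at most one $i\in I_x$ has $\|v_i-\Pi_rv_i\|\le1/4$. Every other $i\in I_x$ satisfies
$$\|v_i\|^2\ge\|x\|^2-2\delta\|x\|+\tfrac1{16}\ge\|x\|^2+\tfrac1{32}.$$
But $\|v_i\|^2-\|x\|^2$ is within $|\{k_n/n\}-\theta|=o(1)$ of an integer, so it is at least $1-o(1)$. Summing over the sets $I_x$ gives
$$\tau\ge\sum_{x\in X_0}\mu_x(\|x\|^2+1).$$
Let $X_0$ increase to $X$. By Lemma 2, $\tau\ge\mathbb E\|V\|^2+1\ge2$.

**Part (b).** Suppose that some $z\in X$ has $\|z\|^2=\theta$. Since $\mathbb E\langle V,z\rangle=0$, some $x\in X$ has $\langle x,z\rangle\le\theta-1$. The Cauchy–Schwarz inequality gives $\|x\|^2\ge(1-\theta)^2/\theta>R$, contradicting $\|x\|^2\in\Sigma$. Hence every $x\in X$ has $\|x\|^2\ge1+\theta$, and $\tau\ge1+\theta$. ∎

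The second lemma avoids the large entries that large quotients $a_j$ produce. Its idea is related to Hall's theorem that every real number is, modulo 1, a sum of two continued fractions with bounded partial quotients [20].

**Lemma 4.** *For all integers $n\ge1$ and $k$, there is an $(n,k)$-matrix with off-diagonal entries at most $7$ and trace at most $14n-7$.*

*Proof.* For each $w\in\{0,\frac12,\frac34,\frac54\}$ there is a finite set $T_w$ of vectors of squared length $w$, with mean zero and all inner products in $w+\mathbb Z$. Take, respectively, the origin, an antipodal pair, a regular tetrahedron, and the orthogonal product of the last two.

These four values of $w$ represent all multiples of $1/4$ modulo 1. Put $\vartheta=(k+7)/n$. We can therefore choose successively $\gamma_j\in[\frac14,\frac12)$ and $w_j$ among the four values so that
$$\gamma_0+w_0\in\vartheta+\mathbb Z,\qquad\gamma_j+w_j+\gamma_{j-1}^{-1}\in\mathbb Z\quad(j\ge1).$$
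Take orthonormal vectors $e_0,e_1,\dots$. Place copies of the sets $T_{w_j}$ in subspaces orthogonal to these vectors and to each other. Define
$$U_0=\gamma_0^{1/2}e_0+T_{w_0},\qquad U_j=\gamma_j^{1/2}e_j-\gamma_{j-1}^{-1/2}e_{j-1}+T_{w_j}\quad(j\ge1).$$

Within $U_0$, inner products lie in $\vartheta+\mathbb Z$ and squared lengths are below 2. Within $U_j$ for $j\ge1$, inner products are integers and squared lengths are below $\frac12+4+\frac54$, hence at most 5. Inner products between different sets are 0 or $-1$. Consequently
$$X=U_0\cup\bigcup_{j\ge1}(U_0+U_j)$$
has inner products in $\vartheta+\mathbb Z$ and squared lengths at most 7.

Let $u_j$ be uniform on $U_j$. Let $V=u_0+u_j$ with probability $\gamma_0\cdots\gamma_{j-1}\le2^{-j}$ for each $j\ge1$, and let $V=u_0$ otherwise. The coefficient of each $e_j$ in $\mathbb EV$ cancels, so $\mathbb EV=0$.

Choose $v_1,\dots,v_n\in X$, with repetition allowed, to minimize $\sum_{i<l}\langle v_i,v_l\rangle$. This sum takes only finitely many values, so a minimum exists. Put $S=\sum_iv_i$. By minimality,
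$$\langle v_i,S-v_i\rangle\le\mathbb E\langle V,S-v_i\rangle=0.$$
Thus $s_i=\langle v_i,S\rangle$ is at most 7. It is an integer, because $n\vartheta\in\mathbb Z$. Let $\Gamma$ be the Gram matrix of the $v_i$, and set
$$M=\Gamma-\operatorname{diag}(s_i)+7P.$$
This matrix has zero row sums and is positive semidefinite on $\mathbf 1^\perp$. Its entries lie in $\vartheta-7/n+\mathbb Z=k/n+\mathbb Z$, and its off-diagonal entries are at most 7. Finally, $\operatorname{tr}M\le7n-\|S\|^2+7(n-1)$. ∎

*Proof of Theorem 2(a).* For $n\le16$, the $\lfloor p\rfloor$ complete rounds already give $\lambda_2>np-n\ge np-16$. For $n>16$, put $k=\lfloor np\rfloor-15\ge7n$. Lemmas 1 and 4 give a design with $\lambda_2\ge k$ and $m'$ edges, where
$$2m'\le k(n-1)+14n-7\le(k+15)(n-1)\le2m.\qquad∎$$

*Proof of Theorem 2(b).* Put $k=\lfloor np\rfloor-1$. Then $\{k/n\}$ tends to the same irrational number as $\{p\}$.

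A design with $m$ edges and $\lambda_2>k$ would give an $(n,k)$-matrix of rank $n-1$ and trace $(1+\{np\})(n-1)\le(2-\varepsilon)n$. Lemma 3(a) rules this out for large $n$. Hence $\Lambda(n,m)\le k$.

For the reverse inequality we stop Euclid's algorithm early. The map $x\mapsto\{-1/x\}$ is continuous at irrational points and preserves irrationality. So for each fixed $j$, the ratio $\theta_j=n_{j+1}/n_j$ is defined for large $n$ and has a positive irrational limit. By Section A.1, the products of these limits tend to zero. We may therefore fix $\ell$ such that $14n_\ell\le\varepsilon n/2$ for all large $n$.

Let $M'$ be the $(n_\ell,n_{\ell+1})$-matrix of Lemma 4, padded with zeros to size $n$. It is congruent to $\theta_\ell\chi_\ell\chi_\ell^T$ modulo 1. By (7),
$$M=\sum_{j<\ell}\xi_j\xi_j^T+M'$$
is an $(n,k)$-matrix. For large $n$, its trace is at most $n+14n_\ell\le(1+\varepsilon)(n-1)$.

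The off-diagonal entries of $M$ are at most $\sum_{j<\ell}\theta_j^{-1}+7$. This quantity is bounded, so it is eventually less than $k/n$. Lemma 1 now gives a design with $\lambda_2\ge k$ and $m'$ edges, where $2m'\le(k+1+\varepsilon)(n-1)\le2m$. ∎

*Proof of Theorem 2(c).* Divide the budgets into $n$ blocks according to $\lfloor np\rfloor$. Each block has $n/2+O(1)$ members, whose values $\{np\}$ are spaced $2/(n-1)$ apart. For $\theta\in[0,1)$, let $f_n(\theta)$ be the proportion of budgets violating (2) in the block $\lfloor np\rfloor=nR_n+\lfloor\theta n\rfloor$. The overall proportion of violations is $\int_0^1f_n+o(1)$.

Suppose that $R_n\to\infty$. For irrational $\theta$, part (b) gives $\limsup f_n(\theta)\le2\varepsilon$ for every $\varepsilon>0$. Dominated convergence yields $\int_0^1f_n\to0$.

Otherwise there is an integer $R$ such that $R_n<R$ along a subsequence. Fix $0<\theta<1/(R+2)$, and consider a budget in the corresponding block with $\{np\}\le\theta/2$. If (2) held, Lemma 1 would give an $(n,\lfloor np\rfloor-1)$-matrix with off-diagonal entries at most $R$ and trace at most $(1+\theta/2)n$. Lemma 3(b) rules this out for large $n$. Thus $\liminf f_n(\theta)\ge\theta/2$ along the subsequence, and Fatou's lemma shows that $\int_0^1f_n\not\to0$. ∎

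### A.4. Proof of Theorem 3

**Lower bound.** For a matrix $N$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$\|N\|_*=\sum_j\sigma_j,\qquad e_r(N)=\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}.$$
The number $e_r(N)$ is the Frobenius distance from $N$ to the matrices of rank at most $r$. Hence $e_{2r}(N-N')\le e_r(N)+e_r(N')$, and $e_r$ does not increase on passing to a submatrix.

We use Stechkin's inequality (see [21]) in the form
$$\sum_{r\ge1}r^{-1/2}e_r(N)\le2\|N\|_*.\tag{9}$$
To verify it, write $(\sigma_j)$ as a nonnegative combination of indicators of the intervals $\{1,\dots,l\}$. For one such indicator the left side is at most $\sum_{r\le l}\sqrt{l/r}\le2l$. The triangle inequality gives (9).

Write $\Delta_m=\Delta(G_m)$ and $N_m=L(G_m)-\frac{2m}{n-1}P$. This matrix has trace zero and eigenvalues at least $-\Delta_m$, so
$$\|N_m\|_*\le2n\Delta_m.\tag{10}$$
Let $\bar\Delta$ be the average of $\Delta_m$ over $\mathcal I$. We may assume that $\bar\Delta\le\log n$.

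Fix an integer $1\le r\le\sqrt n$, and put $u=\lfloor n^2/(1024r)\rfloor$ and $h=2u/n$. For large $n$,
$$u\ge\frac{n^2}{2048r},\qquad\frac{\sqrt n}{1024}\le h\le\frac n{512r}.$$
Call $m$ *good* if $m,m+u\in\mathcal I$ and $\Delta_m+\Delta_{m+u}\le h/8$. By Markov's inequality, at least half of the members of $\mathcal I$ are good when $n$ is large, uniformly in $r$.

Let $m$ be good, and let $D$ be the multigraph of the $u$ edges added between times $m$ and $m+u$. Write $d_i$ for its degrees and $D_{il}$ for its multiplicities. Then
$$N_{m+u}-N_m=L(D)-\tfrac{2u}{n-1}P$$
has diagonal entries $d_i-h$, which sum to zero. Therefore, by (10),
$$\sum_{i:\,d_i>2h}d_i\le2\sum_i(d_i-h)_+=\sum_i|d_i-h|\le\|N_{m+u}-N_m\|_*\le u/2.$$
So at least $u/2$ edges of $D$ have both ends in $W=\{i:d_i\le2h\}$.

Let $Y$ be the principal submatrix of $N_{m+u}-N_m$ on $W$. It is a difference of two positive semidefinite matrices of norm at most $4h$, so $\|Y\|\le4h$. Its off-diagonal entries are $h/(n-1)-D_{il}$, and their squares are at least $D_{il}/4$. Thus $\|Y\|_F^2\ge u/4$, and
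$$e_{2r}(Y)^2\ge\frac u4-32rh^2\ge\frac u8\ge\frac{n^2}{2^{14}r}.$$

It follows that $e_r(N_m)+e_r(N_{m+u})\ge n/(128\sqrt r)$ for every good $m$. Summing over the good $m$ shows that the average of $e_r(N_m)$ over $\mathcal I$ is at least $n/(512\sqrt r)$. Averaging (9) and using (10), we obtain
$$4n\bar\Delta\ \ge\ \frac n{512}\sum_{r\le\sqrt n}\frac1r\ \ge\ \frac{n\log n}{1024}.$$
This proves (a).

**Construction: first stage.** Label the items $0,\dots,n-1$, and let $H=\lceil\log_2n\rceil$. For $0\le j\le H$, let $\mathcal P_j$ be the partition of the items according to the value of $\lfloor2^ji/n\rfloor$. Its parts are intervals of size $\lfloor n/2^j\rfloor$ or $\lceil n/2^j\rceil$. Each part of $\mathcal P_{j-1}$ is a union of at most two parts of $\mathcal P_j$, and $\mathcal P_H$ consists of singletons.

Let $T_j$ be the complete multipartite graph with parts $\mathcal P_j$. The first stage adds eight copies of each of $T_1,\dots,T_H$, in any order. It uses at most $8H\binom n2$ comparisons.

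Fix a unit vector $x\perp\mathbf 1$. Write $x(S)=\sum_{i\in S}x_i$ and $Q_j=\sum_{S\in\mathcal P_j}x(S)^2$. The number $m_j$ of edges of $T_j$ satisfies $2m_j\le n^2(1-2^{-j})$, so $2m_j/(n-1)\le n-n/2^j+2$. Consequently
$$x^TL(T_j)x=n-\sum_{S\in\mathcal P_j}|S|\sum_{i\in S}x_i^2+Q_j\ \ge\ \frac{2m_j}{n-1}-3+Q_j.\tag{11}$$

**Construction: second stage.** Repeat complete rounds indefinitely. In each round, add the matchings $\{\{i,l\}:i\ne l,\ i+l\equiv c\pmod n\}$ in the order $c=0,\dots,n-1$.

Finished rounds do not change the loss. Suppose that the current round has $m'$ edges, forming $c\le n-1$ full matchings and part of the next. Then $2m'/(n-1)\le(c+1)n/(n-1)\le c+3$. The full matchings have Laplacian $cI-B$, where $B_{il}=1$ if $(i+l)\bmod n<c$, and $B_{il}=0$ otherwise. We claim that
$$x^TBx\le8\sum_{j=1}^HQ_j.\tag{12}$$

For each point of the support of $B$, take the least $j$ for which the rectangle $S\times S'$ containing it, with $S,S'\in\mathcal P_j$, lies in the support. Since $c<n$, we have $j\ge1$. The chosen rectangles partition the support, and their family is invariant under transposition.

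Fix $S\in\mathcal P_j$, and let $\hat S\in\mathcal P_{j-1}$ be its parent. If $S\times S'$ is chosen at level $j$, then its parent rectangle $\hat S\times\hat S'$ meets both the support and its complement. The sums $i+l$ over this parent rectangle form an interval of integers, so one of them is congruent to $0$ or $c$ modulo $n$. Thus $\hat S'$ meets one of the cyclic intervals $-\hat S$ and $c-\hat S$.

Each of these intervals meets at most two parts of $\mathcal P_{j-1}$, because the part sizes differ by at most one. There are therefore at most four choices of $\hat S'$, and at most eight of $S'$. Summing the inequality $x(S)x(S')\le\frac12\big(x(S)^2+x(S')^2\big)$ over the chosen rectangles proves (12).

The current round thus contributes at least $\frac{2m'}{n-1}-3-8\sum_jQ_j$ to $x^TL(G_m)x$. Adding the finished rounds and eight copies of (11) for each $j$ gives $x^TL(G_m)x\ge np-24H-3$. This proves (b). ∎

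### A.5. Proof of Proposition 1

We use [18, Theorem 1.4], which states the following. For $\gamma\in(0,1/4)$, $\delta>0$ and sufficiently large $n$, an $n$-vertex simple graph whose least adjacency eigenvalue is at least $-n^\gamma$ can be made a disjoint union of cliques by changing at most $\delta n^2$ pairs.

After removing the complete rounds, we may assume that the design is simple and $p\to\theta$. Suppose that $\Delta\le n^\gamma$ along a subsequence, and fix $\gamma'$ with $0<\gamma<\gamma'<1/4$. Then $q=\lambda_2/n\to\theta$.

The matrix $M=L-\lambda_2P$ is positive semidefinite with trace $(n-1)\Delta$. So $W=\{i:M_{ii}\le n^{\gamma'}\}$ contains $n-o(n)$ vertices. Each of them has degree $M_{ii}+q(n-1)=\theta n+o(n)$.

The adjacency matrix of the complement is
$$M+(1-q)J-\operatorname{diag}(M_{ii}+1-q).$$
Its restriction to $W$ has least eigenvalue at least $-n^{\gamma'}-1$. By the cited theorem, applied with an exponent in $(\gamma',1/4)$, the complement differs from a disjoint union of cliques in $o(n^2)$ pairs. Comparing degrees shows that all but $o(n)$ vertices lie in cliques of size $(1-\theta)n+o(n)$. Hence $1/(1-\theta)$ is an integer, a contradiction. ∎
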